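# Limits of Loosening Lower Probabilities to Fit an Undirected Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman's propagation algorithm needs a lower probability that is Markov on a pair of graphs, and he proposed loosening bounds to achieve this with few edges. This paper shows that for $n$ independent variables with a common finite marginal, cliques of size $o(n)$ give the same exponential rate of loss on product events as no edges at all. The rate is given by a linear program, and it is zero only when the marginal is a belief function.

## 1 Introduction

Let $\mathcal K$ be a non-empty closed set of distributions on a set $\Theta$ of $k\ge2$ values, and let $\nu(A)=\min_{p\in\mathcal K}p(A)$. Suppose $n$ variables are independent, each with some distribution in $\mathcal K$. The lower probability of a *box* $B=B_1\times\dots\times B_n$ is then

$$\nu^n(B)=\prod_{t}\nu(B_t). \tag{1}$$

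With precise probabilities, this model needs a graph with no edges.

Chrisman [5] showed how to propagate a 2-monotone lower probability whose Möbius and commonality transforms both factor on decomposable graphs. Because this double Markov condition is restrictive, he suggested weakening a model's bounds until it holds on reasonably sparse graphs. We determine how much of (1) can survive this.

One way of loosening is always available. Replace $\nu$ by a belief function $g\le\nu$, and take the Möbius product [11] of $n$ copies of $g$. Let $D$ be the least number for which some belief function satisfies

$$\nu/D\le g\le\nu. \tag{2}$$

The product uses no edges and underestimates (1) by a factor of at most $D^n$. Edges, together with negative Möbius assignments, might be expected to do much better.

Several earlier works bear on this question. Chrisman [6] found limits on the ability of lower probabilities to express independence. Denneberg [8] built a product of capacities from Möbius products of belief functions below them. Destercke [9] showed that the usual notions of independence do not preserve 2-monotonicity, and studied the signed Möbius product as a substitute. Outer approximation without a graph is treated in [2, 13, 14], and conservative inference with belief functions on credal chains in [15]. Bérczi et al. [1] study when submodular functions have a product that factors on boxes. We know of no earlier lower bound relating clique size to the accuracy of a loosened model.

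This paper proves that cliques of at most $c$ variables force a loss of at least

$$D^n e^{-C\sqrt{cn}}$$

on some box, where $C$ depends only on $\nu$. When $D>1$, improving the base $D$ therefore takes cliques of size $\Omega(n)$, and hence $\Omega(n^2)$ edges. The proof uses neither factorization nor 2-monotonicity. It needs only a monotone set function that gives valid lower bounds and has a rectangular core on one graph over the model's variables. Within that class, cliques of linear size do improve the base. We also give a sensor model in which every such loosening with sublinear cliques turns some nearly certain posterior into a lower bound near zero.

## 2 Approximation by Belief Functions

All spaces are finite. A set function $f$ with $f(\emptyset)=0$ has a Möbius transform $m=\mathsf M[f]$, determined by $f(A)=\sum_{X\subseteq A}m(X)$. Its *focal sets* are those with $m(X)\neq0$, and its commonality transform is $Q(A)=\sum_{X\supseteq A}m(X)$. Write $\|f\|=\max_A|f(A)|$.

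A *capacity* is a monotone set function with value 0 on the empty set and 1 on the whole space. It is *2-monotone* if it is supermodular, and a *belief function* if $m\ge0$.

For weights $\alpha$ on the non-empty subsets of $\Theta$, put $\hat\alpha(T)=\sum_{A\supseteq T}\alpha(A)$ for $T\ne\emptyset$.

**Proposition 1** *We have $1\le D\le2^k$, and $D=1$ exactly when $\nu$ is a belief function. There are weights $\alpha,\beta\ge0$ with*

$$\hat\alpha\le\hat\beta,\qquad \sum_A\alpha(A)\nu(A)=1,\qquad \sum_A\beta(A)\nu(A)=1/D. \tag{3}$$

*Proof.* Maximize $\rho$ over masses $\mu\ge0$ on non-empty sets, subject to $\rho\nu(A)\le\sum_{T\subseteq A}\mu(T)\le\nu(A)$ for all $A$. Unused mass can be placed on $\Theta$, so the optimum is $1/D$. The choice $\mu=2^{-k}\nu$, $\rho=2^{-k}$ is feasible. The dual program minimizes $\sum\beta\nu$ subject to the first two conditions in (3). ∎

Linear programs for outer approximation by belief functions, with other objectives, appear in [14]. Figure 1 gives an example used throughout.

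| Size of $A$ | $\nu_0$ | $\mathsf M[\nu_0]$ | $g_0$ | $\mathsf M[g_0]$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|---|
| 1 | 1/5 | 1/5 | 1/5 | 1/5 | 0 | 5/9 |
| 2 | 3/5 | 1/5 | 8/15 | 2/15 | 5/9 | 0 |
| 3 | 1 | −1/5 | 1 | 0 | 0 | 5/9 |

Figure 1: A sensor reads 1, 2 or 3, and no reading has probability above 2/5. Its lower probability $\nu_0$ is 2-monotone. The belief function $g_0$ and the dual weights $\alpha,\beta$ together show that $D=9/8$.

A belief function can be attached to any capacity by a familiar construction (compare [11] and [1, Corollary 3.19]).

**Proposition 2** *Let $f$ be a capacity and $g$ a belief function with masses $\mu$. Let $f\otimes g$ have Möbius assignment $\mathsf M[f](X)\mu(T)$ on $X\times T$, and zero elsewhere. Then $f\otimes g$ is a capacity with value $f(A)g(B)$ on $A\times B$, and it is 2-monotone if $f$ is. If $f\le p$ and $g\le q$ for distributions $p,q$, then $f\otimes g\le p\times q$.*

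*Proof.* The values on products are immediate. With $A/T=\{x:\{x\}\times T\subseteq A\}$,

$$(f\otimes g)(A)=\sum_T\mu(T)f(A/T).$$

The map $A\mapsto A/T$ is monotone and preserves intersections, so monotonicity and 2-monotonicity are inherited. Finally,

$$\sum_T\mu(T)p(A/T)=\sum_xp(x)\,g(\{v:(x,v)\in A\})\le(p\times q)(A).\qquad ∎$$

## 3 Joint Möbius Assignments

Let $\mathbf V$ be the set of $n\geq1$ variables. For $X\subseteq\Theta^{\mathbf V}$, write $X_{\mathbf K}$ for its projection onto $\mathbf K\subseteq\mathbf V$, and $X_t$ for its projection onto one variable. We say that $f$ *splits into blocks of size $b$* if there is a partition of $\mathbf V$ into blocks $\mathbf K$ of at most $b$ variables such that every focal set satisfies $X=\prod_{\mathbf K}X_{\mathbf K}$. Nothing is assumed about the masses on these sets.

The Möbius transform of a capacity can be exponentially large in the size of the space [10]. The following theorem shows that, when the focal sets split, product tests detect very little of this.

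**Theorem 1** *Let $f$ be a real set function on $\Theta^{\mathbf V}$ with $f(\emptyset)=0$ that splits into blocks of size $b$, and let $m=\mathsf M[f]$. For any functions $\psi_t$ from the non-empty subsets of $\Theta$ to $[-1,1]$,*

$$\Big|\sum_Xm(X)\prod_t\psi_t(X_t)\Big|\le n^2e^{100\cdot2^kb}\,\|f\|.$$

*Proof.* Put $N=2^kb\ge4$. We express the test through imaginary powers of two coverage functions, and then recover those powers from values of $f$.

*Step 1: reduction to phases.* Each $\psi_t$ is the average of $e^{i\arccos\psi_t}$ and its conjugate. It therefore suffices to treat tests $\exp(i\sum_t\theta_t(X_t))$ with real functions $\theta_t$.

For $j=(t,A)$ with $\emptyset\ne A\subsetneq\Theta$, let $Y_j(X)=\mathbf 1[X_t\subseteq A]$. Each block has at most $N$ such indices. By Möbius inversion, $\theta_t(X_t)$ is a constant plus a linear combination of the $Y_{(t,A)}$. The $Y_j$ are integers, so their coefficients may be reduced modulo $2\pi$. It remains to bound

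$$I=\sum_Xm(X)\exp\Big(i\sum_j\theta_jY_j(X)\Big),\qquad 0\le\theta_j<2\pi.$$

Each monomial $Y_J=\prod_{j\in J}Y_j$ has the form $\mathbf 1[X\subseteq B_J]$ for a possibly empty box $B_J$.

*Step 2: coverage functions.* Call $H$ a *coverage function* if, on non-empty sets that are products over the blocks,

$$H(X)=\sum_Zw_Z\mathbf 1[X\cap Z\neq\emptyset],\qquad w_Z\ge0.$$

We use the classical Poisson construction of a random set [4, 12]. Select each $Z$ independently with probability $1-e^{-w_Z}$, and let $A$ be the complement of the union of the selected sets. Then $\Pr(X\subseteq A)=e^{-H(X)}$, so

$$\Big|\sum_Xm(X)e^{-H(X)}\Big|=|\mathbb E f(A)|\le\|f\|. \tag{4}$$

*Step 3: the phase as a ratio.* Let $\xi=(8N+1)\pi$ and $\varepsilon_j=e^{\theta_j/\xi}-1$. Then $\theta_j/\xi\le1/(4N)$ and $0\le\varepsilon_j\le1/(3N)$. With products taken over the indices of a block $\mathbf K$, define

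$$h_{\mathbf K}=4-\prod_j(1+Y_j/N),\qquad h'_{\mathbf K}=h_{\mathbf K}\prod_j(1+\varepsilon_jY_j).$$

For every 0–1 assignment to the $Y_j$, the two products lie in $[1,e]$ and $[1,e^{1/4}]$ respectively. Hence both functions lie in $[1,4]$.

Expand using $Y_j^2=Y_j$. For $J\ne\emptyset$, the coefficient of $Y_J$ in $h_{\mathbf K}$ is negative. In $h'_{\mathbf K}$ it is

$$4\prod_{j\in J}\varepsilon_j-\prod_{j\in J}\Big(\varepsilon_j+\frac{1+\varepsilon_j}N\Big)\le0,$$

because each factor of the second product is at least $4\varepsilon_j$. So each of the two functions has the form $a_0+\sum_Ja_J(1-Y_J)$ with $a_J\ge0$. The constant $a_0$ is the value at the all-ones assignment and is positive.

Now $1-Y_J$ indicates that $X_{\mathbf K}$ meets a fixed subset of $\Theta^{\mathbf K}$, and so does the constant 1. For $X=\prod X_{\mathbf K}$,

$$\prod_{\mathbf K}\mathbf 1[X_{\mathbf K}\cap Z_{\mathbf K}\neq\emptyset]=\mathbf 1\Big[X\cap\prod_{\mathbf K}Z_{\mathbf K}\ne\emptyset\Big].$$

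Therefore $H=\prod h_{\mathbf K}$ and $H'=\prod h'_{\mathbf K}$ are coverage functions with values in $[1,4^n]$. By construction,

$$I=\sum_Xm(X)\big(H'(X)/H(X)\big)^{i\xi}.$$

*Step 4: recovering the ratio.* Let $\kappa(v)=e^{-v}-e^{-ev}$, and put

$$\Phi(\sigma,\sigma')=\sum_Xm(X)\,\kappa\big(e^\sigma H(X)\big)\,\kappa\big(e^{\sigma'}H'(X)\big).$$

Non-negative combinations of $H$ and $H'$ are coverage functions, so (4) gives $|\Phi|\le4\|f\|$.

We also need a bound on the tails. Group the focal sets by their pattern $(Y_j)$, which determines $H$ and $H'$. Since $\sum_Xm(X)Y_J(X)=f(B_J)$, inclusion–exclusion shows that a pattern with $d$ zeros has total mass at most $2^d\|f\|$ in absolute value. These bounds sum to at most $3^{Nn}\|f\|$. Moreover $0\le\kappa(v)\le\min(2v,1/v)$, so $\kappa(e^\sigma H)\le2\cdot4^ne^{-|\sigma|}$, and likewise for $H'$.

Let $\tau=2Nn\ge8$. Since $16^n3^{Nn}\le e^\tau$, we obtain

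$$|\Phi|\le4\|f\|\min\big(1,e^{\tau-|\sigma|-|\sigma'|}\big),$$

and hence

$$\iint|\Phi|\le4\|f\|(2\tau^2+4\tau+4)\le12\tau^2\|f\|.$$

The identity $\int_0^\infty\kappa(v)v^{\zeta-1}dv=(1-e^{-\zeta})\Gamma(\zeta)$ holds for $\operatorname{Re}\zeta>0$, and by continuity at $\zeta=\pm i\xi$, where $e^{-\zeta}=-1$. Consequently

$$\iint\Phi(\sigma,\sigma')\,e^{i\xi(\sigma-\sigma')}\,d\sigma\,d\sigma'=4|\Gamma(i\xi)|^2I.$$

Using $|\Gamma(i\xi)|^2=\pi/(\xi\sinh\pi\xi)$ and $\xi\le9\pi N$,

$$|I|\le3\tau^2\,\frac{\xi\sinh\pi\xi}{\pi}\|f\|\le54N^3n^2e^{89N}\|f\|\le n^2e^{100N}\|f\|.\qquad ∎$$

The exponent depends on the size of one block and not on the number of blocks. A first consequence concerns the signed Möbius product, which has no edges and reproduces (1) exactly.

**Corollary 1** *Let $\mu=\mathsf M[\nu]$ and $M=\sum_T|\mu(T)|$. Let $f_n$ have Möbius assignment $\prod_t\mu(T_t)$ on each box $\prod_tT_t$, and zero elsewhere. Then*

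$$n^{-2}e^{-100\cdot2^k}M^n\le\|f_n\|\le M^n.$$

*Proof.* Take $b=1$ and $\psi_t=\operatorname{sign}\mu$. The upper bound is the triangle inequality. ∎

Unless $\nu$ is a belief function, $M>1$, and these set functions grow exponentially. For our purposes the more important consequence is that the dual certificate (3) continues to work despite negative masses. Write $\alpha^n(B)=\prod_t\alpha(B_t)$ for a non-empty box, and similarly $\beta^n$.

**Corollary 2** *Let $f$ be monotone with $f(\emptyset)=0$. Suppose that it splits into blocks of size $b$ and that $f\le\nu^n$ on boxes. For weights satisfying (3),*

$$\sum_B\alpha^n(B)f(B)\le n^2e^{100\cdot2^kb}D^{-n}.$$

*Proof.* Let $m=\mathsf M[f]$ and $f_\beta(A)=\sum_B\beta^n(B)f(A\cap B)$. Monotonicity and (3) give $0\le f_\beta\le D^{-n}$. The Möbius transform of $f_\beta$ is $m(X)\prod_t\hat\beta(X_t)$, so $f_\beta$ splits into the same blocks. Apply Theorem 1 to $f_\beta$ with $\psi_t=\hat\alpha/\hat\beta$, taking $0/0=0$. The sum being bounded is

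$$\sum_Xm(X)\prod_t\hat\alpha(X_t)=\sum_B\alpha^n(B)f(B).\qquad ∎$$

## 4 Graphical Approximation

Let $\mathcal G$ be a decomposable graph on $\mathbf V$. As in [5], a set $X$ is a *rectangle* if it contains every $x$ with $x_{\mathbf C}\in X_{\mathbf C}$ for all cliques $\mathbf C$. Equivalently, $X$ is defined by constraints that each involve only one clique.

A capacity has a *rectangular core* if all its focal sets are rectangles. It is in *product form* if, in addition, its Möbius transform on rectangles and its commonality transform are products of clique potentials. This is the input format of [5, Equation (8)]. The Markov condition of [5] includes a rectangular core on each of its two graphs, so our lower bounds apply as soon as either graph has small cliques.

**Definition 1** *A capacity $\underline P$ on $\Theta^{\mathbf V}$ is* sound *if $\underline P\le p_1\times\dots\times p_n$ on all events, for all $p_t\in\mathcal K$. It is* sound on boxes *if $\underline P\le\nu^n$ on boxes. Its* loss *is the least $\Lambda\in[1,\infty]$ with $\underline P(B)\ge\nu^n(B)/\Lambda$ for every box $B$.*

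A loosening of a more cautious product, such as the independent natural extension [7], is also sound.

**Theorem 2** *There is a constant $C$, depending only on $\nu$, such that the following hold for $1\le c\le n$.*

*(I) Every sound capacity with a rectangular core on a decomposable graph on $\mathbf V$ with cliques of size at most $c$ has loss*

$$\Lambda\ge D^ne^{-C\sqrt{cn}}.$$

*If $\nu(\{v\})>0$ for some $v$, soundness on boxes is enough.*

*(II) Some sound capacity, in product form on such a graph, has loss at most $D^{n-c}$.*

Thus, when $D>1$, the least loss among these capacities is $D^{n-o(n)}$ if and only if $c=o(n)$. The proof begins with a standard separator argument.

**Lemma 1** *Let $\mathcal G$ be decomposable, with $n$ vertices and cliques of size at most $c\le n$. There is a set $\mathbf S$ of fewer than $\sqrt{cn}$ vertices whose removal leaves components of size at most $b=\lceil\sqrt{cn}\,\rceil$.*

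*Proof.* Root a junction tree. While more than $b$ vertices remain, choose a deepest node whose subtree contains more than $b$ vertices. Put the vertices of that node into $\mathbf S$, and delete all vertices of its subtree from every node.

A deleted vertex outside the chosen node occurs in the subtree of only one child, and that subtree contains all its remaining neighbors. Its component after removing $\mathbf S$ therefore has at most $b$ vertices. There are at most $n/(b+1)$ rounds, so $|\mathbf S|\le cn/(b+1)<\sqrt{cn}$. ∎

*Proof of Theorem 2.* (I) Take $\mathbf S$ and $b$ from Lemma 1, and put $s=|\mathbf S|<n$ and $\mathbf U=\mathbf V\setminus\mathbf S$. For a rectangle $X$ and $z\in\Theta^{\mathbf S}$, consider the section $X^z=\{x\in\Theta^{\mathbf U}:(x,z)\in X\}$. Every clique meets at most one component of $\mathcal G_{\mathbf U}$. Hence $X^z$ is empty or is a product over those components.

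Let $F\subseteq\Theta$ be minimal with $\nu(F)>0$, chosen to be a singleton if possible. Fix $v\in F$ and $z=(v,\dots,v)$. For $A\subseteq\Theta^{\mathbf U}$ define

$$f(A)=\underline P\Big(\big(A\times\{z\}\big)\cup\big(\Theta^{\mathbf U}\times(F^{\mathbf S}\setminus\{z\})\big)\Big).$$

This function is monotone. We check the other hypotheses of Corollary 2.

If $F$ is a singleton, the second part of the union is empty. Soundness on boxes then gives $f(\emptyset)=0$ and $f\le\nu^{n-s}$ on boxes. Otherwise, minimality of $F$ provides $p_0\in\mathcal K$ with $p_0(F\setminus\{v\})=0$. Using $p_0$ on each variable of $\mathbf S$ gives the second part probability zero, and soundness yields the same two facts.

A set $X$ lies inside the event defining $f(A)$ exactly when $X_{\mathbf S}\subseteq F^{\mathbf S}$ and $X^z\subseteq A$. So every focal set of $f$ is a non-empty section of a rectangle, and $f$ splits into blocks of size $b$.

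For every box $B$, monotonicity gives

$$f(B)\ge\underline P(B\times F^{\mathbf S})\ge\nu(F)^s\,\nu^{n-s}(B)/\Lambda.$$

Sum with weights $\alpha^{n-s}$ and apply Corollary 2:

$$\nu(F)^s/\Lambda\le n^2e^{100\cdot2^kb}D^{-(n-s)}.$$

Since $s\le\sqrt{cn}$, $b\le2\sqrt{cn}$ and $\ln n\le\sqrt n$, we may take $C=200\cdot2^k+2+\ln(D/\nu(F))$.

(II) Let $\underline P_c$ be the lower envelope of the product distributions on the first $c$ variables, and let $g$ satisfy (2). By Proposition 2, $\underline P_c\otimes g\otimes\dots\otimes g$ is sound and has loss at most $D^{n-c}$. Its Möbius transform factors on the graph consisting of one $c$-clique and isolated vertices. So does its commonality transform, because a product set contains $A$ exactly when each factor contains the corresponding projection of $A$. ∎

### 4.1 Sharpness

The capacity in Theorem 2(II) need not be 2-monotone. For the marginal of Figure 1 it can be made so, using the classical tensor product of linear matroids (see [1]).

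**Proposition 3** *For the marginal of Figure 1, Theorem 2(II) holds with a 2-monotone capacity.*

*Proof.* Let $U=\{u\in\mathbb R^6:\sum u_i=0\}$, and label two coordinates with each of the readings 1, 2, 3. Coordinates of $U^{\otimes c}$ then have labels in $\Theta^c$. Let $U_A$ consist of the vectors of $U^{\otimes c}$ supported on coordinates with labels in $A$, and put

$$\underline P_c(A)=5^{-c}\dim U_A.$$

Since $U_{A\cap B}=U_A\cap U_B$ and $U_{A\cup B}\supseteq U_A+U_B$, this capacity is 2-monotone. For a non-empty box $B$, the space $U_B$ is a tensor product of spaces of dimensions $2|B_t|-1$. Hence $\underline P_c(B)=\nu_0^c(B)$.

The extreme points of $\mathcal K$ are the permutations of $(1,2,2)/5$. Each is the distribution of the label of a uniformly chosen coordinate from some set of five coordinates. Restriction to any five coordinates is injective on $U$, so restriction to a product of such sets is injective on $U^{\otimes c}$. Thus $\dim U_A\le5^cp(A)$ for each product $p$ of extreme points. Multilinearity extends this to all products. Now attach $n-c$ copies of $g_0$ by Proposition 2. ∎

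For this marginal the complete graph therefore supports a sound 2-monotone model that is exact on boxes, and the loss $(9/8)^{n-o(n)}$ is due to the graph.

The term $\sqrt{cn}$ is of the right order under the weaker hypothesis of Theorem 2(I).

**Theorem 3** *There is a 2-monotone $\nu$ on six values, positive on a singleton and with $D=9/8$, for which the following holds. For $2\le c\le n$, some 2-monotone capacity is sound on boxes, has a rectangular core on a decomposable graph with cliques of size $c$, and has loss at most $D^{\,n-\frac12\sqrt{(c-1)n}}$.*

*Proof.* We use the fact that products of non-negative monotone supermodular functions are supermodular. On $\Theta=\{1,2,3,\mathtt L,\mathtt R,\mathtt o\}$ put

$$\nu_1(A)=\mathbf 1[\mathtt L,\mathtt R\in A]\,\nu_0(A\cap\{1,2,3\}),\qquad \nu=\tfrac12\nu_1+\tfrac12\delta_{\mathtt o}.$$

Then $\nu$ is 2-monotone, and hence a lower envelope [3]. Define the belief function $g_1$ in the same way as $\nu_1$, with $g_0$ in place of $\nu_0$. It shows that $D\le9/8$. Conversely, if $g$ satisfies (2), then $A\mapsto2g(A\cup\{\mathtt L,\mathtt R\})$ on $\{1,2,3\}$ has non-negative masses and lies between $\nu_0/D$ and $\nu_0$. So $D=9/8$.

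Let $w=c-1$, and join two variables when their indices differ by at most $w$. Call an increasing sequence $\mathbf W$ of $\ell$ variables a *run* if consecutive members are adjacent. On $\Theta^{\mathbf W}$ define

$$\underline P_{\mathbf W}(A)=\prod_{j=0}^{\ell}\mathbf 1[\mathtt L^j\mathtt R^{\ell-j}\in A]\ \prod_{j=1}^\ell\nu_0\big(\{v\in\{1,2,3\}:\mathtt L^{j-1}v\,\mathtt R^{\ell-j}\in A\}\big).$$

This is 2-monotone and equals $\nu_1^\ell$ on boxes. Expanding each $\nu_0$ shows that its focal sets are indexed by sets $T_1,\dots,T_\ell\subseteq\{1,2,3\}$. The focal set consists of the words whose $j$th letter lies in $T_j\cup\{\mathtt L,\mathtt R\}$ and in which each consecutive pair begins with $\mathtt L$ or ends with $\mathtt R$. These are constraints on vertices and edges.

For $\mathbf J\subseteq\mathbf V$, let $\mathbf W$ be a longest run in $\mathbf J$. Form $\underline P^{\mathbf J}$ from $\underline P_{\mathbf W}$ by attaching $g_1$ on each variable of $\mathbf J\setminus\mathbf W$ and $\delta_{\mathtt o}$ on each variable outside $\mathbf J$. The average $2^{-n}\sum_{\mathbf J}\underline P^{\mathbf J}$ is 2-monotone and has a rectangular core. On a box,

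$$\nu^n(B)=2^{-n}\sum_{\mathbf J}\prod_{t\in\mathbf J}\nu_1(B_t)\prod_{t\notin\mathbf J}\delta_{\mathtt o}(B_t),$$

and $\underline P^{\mathbf J}(B)$ lies between $D^{-|\mathbf J\setminus\mathbf W|}$ and 1 times the summand for $\mathbf J$.

Let $q=n-|\mathbf J|$. Successive maximal runs are separated by at least $w$ variables outside $\mathbf J$, so there are at most $q/w+1$ of them. Since $w\le\sqrt{nw}$,

$$n-|\mathbf J\setminus\mathbf W|\ge q+\frac{(n-q)w}{q+w}=\frac{q^2+nw}{q+w}\ge\tfrac12\sqrt{nw}.\qquad ∎$$

### 4.2 Posterior Bounds

Given evidence $E$, the algorithm of [5] reports

$$\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(\bar A\cap E)}, \tag{5}$$

where $\overline P(B)=1-\underline P(\bar B)$. The loss can erase a conclusion drawn in this way.

Let $y$ be a fair binary variable, and let $n$ sensors with readings in $\{0,1,2,3\}$ be independent given $y$. When $y=1$, each follows Figure 1 and never reads 0. When $y=0$, each has distribution $(1,2,2,2)/7$. Let $A$ be the event $y=1$.

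**Theorem 4** *There is $\delta>0$ such that the following holds for all large $n$. Let $\underline P$ be a capacity below every distribution of this model, with a rectangular core on a decomposable graph on its $n+1$ variables whose cliques have size at most $\delta n$. Then there is a box $E$ of sensor readings such that every distribution of the model has $P(A|E)\ge1-e^{-n/25}$, while (5) is at most $e^{-n/25}$.*

*Proof.* Apply Lemma 1 to the subgraph on the sensors. This gives $s=|\mathbf S|\le\sqrt\delta\,n$ and $b\le2\sqrt\delta\,n$. Let $z$ assign reading 1 to every sensor in $\mathbf S$. For sets $B$ of assignments from $\{1,2,3\}$ to the other sensors, put

$$f(B)=2\cdot5^s\,\underline P(\{y=1\}\times B\times\{z\}).$$

The focal sets of $f$ are sections of rectangles, so $f$ splits into blocks of size $b$. It is monotone and is at most $\nu_0^{n-s}$ on boxes.

Apply Corollary 2 with the weights of Figure 1. These give weight $(5/9)^{n-s}$ to each of the $3^{n-s}$ boxes whose sides are pairs. One such box therefore satisfies

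$$f(B)\le n^2e^{800b}(8/15)^{n-s}.$$

Take $E=B\times\{z\}$. Since $\overline P(\bar A\cap E)\ge\frac12(2/7)^s(4/7)^{n-s}$, the value of (5) is at most

$$n^2e^{800b}(7/10)^s(14/15)^{n-s}\le n^2e^{800b}(14/15)^n.$$

Under every distribution of the model, the posterior odds of $A$ are at least

$$(7/10)^s(21/20)^{n-s}=(2/3)^s(21/20)^n.$$

Both $\ln(15/14)$ and $\ln(21/20)$ exceed $1/25$, so a sufficiently small $\delta$ gives both claims. ∎

On the complete graph this failure is avoidable. Use the capacity of Proposition 3 with $c=n$ when $y=1$, use the precise product when $y=0$, and mix them equally. The result is 2-monotone, lies below every distribution of the model, and gives the exact lower posterior of $A$ for every non-empty box $E\subseteq\{1,2,3\}^n$.

## 5 Conclusion

For independent variables whose common marginal is not a belief function, the results can be summarized as follows.

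1. Loosening each marginal to a belief function needs no edges and loses a factor $D^n$ on boxes.
2. Every sound capacity with a rectangular core and cliques of size $o(n)$ loses $D^{n-o(n)}$ or more.
3. Cliques of linear size improve the base. For the marginal of Figure 1 they do so within the 2-monotone class.

An array potential on a clique of $c$ variables has $2^{k^c}$ entries. Improving the base in the representation of [5] therefore takes arrays of doubly exponential size.

These are limits on a representation, and they do not say that inference in independent models is hard. The signed product of Corollary 1 gives the right value on every box, although for large $n$ it is far from being a capacity. This suggests designing propagation methods whose potentials need to be meaningful only on the events that are queried.

Our constants are large, and we have not treated auxiliary variables or the best approximation of upper probabilities. The second-order term also remains open for fully sound capacities. There the saving in the exponent lies between the orders $c$ and $\sqrt{cn}$, and Theorem 3 attains the larger order only with soundness on boxes.
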